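# The Worst-Case Number of Subproblems in Branch-and-Cut Algorithms for the Bilinear Matrix Inequality Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bilinear Matrix Inequality Eigenvalue Problem (BMIEP) minimizes, over a box, the largest eigenvalue of a symmetric matrix that is biaffine in $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Its standard algorithms combine branching with a convex relaxation of the equation $W=xy^T$.

This article studies their dependence on the tolerance $\epsilon$, for fixed $n\le m$ and bounded bilinear coefficients. The algorithms of Fukuda and Kojima (1999) generate $\Theta(\epsilon^{-(n+m-1)/2})$ subproblems in the worst case. The upper bound does not depend on the order of the matrices. The lower bound is attained by $2\times2$ matrices, even if every valid linear inequality for $W=xy^T$ is added at every node. With boxes of arbitrary shape, the best exponent is $n$ for $n<m$ and $n-1/2$ for $n=m$. With arbitrary sets and exact convex hulls, certificates of size $O(\epsilon^{-n+1/(m+3)})$ exist. However, if $0<\eta<1$ and $m\ge c_0n/\eta^3$, where $c_0$ is an absolute constant, then for every small $\epsilon$ some instance with matrices of order at most $1/\epsilon$ needs $\epsilon^{-(1-\eta)n}$ sets.

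**Keywords:** Bilinear Matrix Inequality, Branch-and-Cut Algorithm, Convex Relaxation, Worst-Case Complexity.

## 1 Introduction

Many synthesis problems of robust control lead to *Bilinear Matrix Inequalities*, and their global solution usually relies on branch-and-bound. Such an algorithm can be improved through its convex relaxation or through its branching rule. This paper determines how much each kind of improvement can achieve as the tolerance tends to zero.

The problem is the following. Given symmetric $k\times k$ matrices $B_{ij}$, put

$$B(x,y)=B_{00}+\sum_{i=1}^n x_iB_{i0}+\sum_{j=1}^m y_jB_{0j}+\sum_{i=1}^n\sum_{j=1}^m x_iy_jB_{ij}.$$

The *BMI Eigenvalue Problem* is

$$\text{(BMIEP)}\qquad f^*=\min_{(x,y)\in\mathcal H}f(x,y),\qquad f(x,y)=\lambda_{\max}[B(x,y)],$$

where $\mathcal H$ is a box. After exchanging and rescaling the variables and scaling $B$, we assume throughout that

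$$1\le n\le m,\qquad \mathcal H=[0,1]^{n+m},\qquad \|B_{ij}\|\le1\quad(i,j\ge1).\tag{1}$$

We recall the earlier work. Goh, Safonov and Papavassilopoulos [10] replaced each product $x_iy_j$ by a variable confined to an interval. Fujioka and Hoshijima [8] used the envelopes of McCormick [14] and of Al-Khayyal and Falk [1]. Fukuda and Kojima [9] added cuts from the correlation polytope. They also introduced a branching rule that selects among the edges of length at least $\alpha$ times the longest, and we call any such rule an *$\alpha$-rule*. In their experiments the envelopes brought a large gain, and the cuts saved a few percent of the running time.

Much stronger cuts exist. The gap of the envelopes can exceed that of the convex hull by a factor of order $\sqrt{n+m}$ (see Boland *et al.* [5]), and a facet of the hull can involve $2^n-n$ of the variables $y_j$ [17]. Lower bounds on tree size have been studied for integer programs [4, 6]. In continuous optimization, work on the cluster problem [7, 16] relates the number of boxes to the convergence order of the relaxation. Convergence order alone gives $O(\epsilon^{-(n+m)})$ subproblems for the relaxation of [10] and $O(\epsilon^{-(n+m)/2})$ for those of [8, 9]. Branching on $x$ only, as in Tuan and Apkarian [15], gives $O(\epsilon^{-n})$. We know of no matching lower bounds for the BMIEP in the literature.

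We show that the first two exponents are too large by exactly $1/2$, and that no cuts for $W=xy^T$ improve the exponent of the envelopes. Table 1 collects the results. In particular, for $n=m$ the algorithms of [9] already have the best exponent that boxes and such cuts allow.

Table 1: Exponent of $1/\epsilon$ in the worst-case number of subproblems

| relaxation | branching | exponent |
|---|---|---|
| intervals [10] | $\alpha$-rule, or best boxes | $n+m-\frac12$ |
| envelopes, with any cuts up to the convex hull | $\alpha$-rule | $\frac{n+m-1}{2}$ |
| envelopes, with any cuts up to the convex hull | best boxes | $n$ if $n<m$; $\;n-\frac12$ if $n=m$ |
| convex hull | best arbitrary sets | at most $n-\frac1{m+3}$; at least $(1-\eta)n$ if $m\ge c_0n/\eta^3$ |

The worst case is taken over all instances satisfying (1), with $k$ unrestricted. A single instance with $k=2$ attains the first three rows.

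Section 2 describes the relaxations and the algorithms. Section 3 treats boxes, Section 4 treats arbitrary sets, and Section 5 concludes. A construction of low-rank matrices is left for the Appendix.

### 1.1 Notation

| symbol | meaning |
|---|---|
| $d$, $z$ | $n+m$, and the point $(x,y)\in\mathbb R^d$ |
| $[\mathcal A]$ | convex hull of $\mathcal A$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or spectral norm of a matrix |
| $\langle Z,B\rangle$ | trace of $ZB$ |
| box | product of closed intervals of positive length |

We take $0<\epsilon<1$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n$, $m$ and, where it occurs, $\alpha$.

## 2 Preliminaries

### 2.1 Convex Relaxations and Certificates

Let $B_L(x,y,W)$ be $B(x,y)$ with each $x_iy_j$ replaced by $w_{ij}$. For $S\subseteq\mathcal H$ and a set $\mathcal A$ of triples $(x,y,W)$, put

$$\mathcal F(S)=\{(x,y,xy^T):(x,y)\in S\},\qquad \operatorname{val}(\mathcal A)=\inf_{\mathcal A}\lambda_{\max}[B_L(x,y,W)].$$

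Let $Q\subseteq\mathcal H$ be a box with lower corner $(\underline x,\underline y)$ and upper corner $(\overline x,\overline y)$. Three polytopes over $Q$ appear in [9].

- $\widetilde{\mathcal G}(Q)$ imposes $\underline x_i\underline y_j\le w_{ij}\le\overline x_i\overline y_j$.
- $\widetilde{\mathcal F}(Q)$ imposes the envelope inequalities
$$-\min\{(x_i-\underline x_i)(y_j-\underline y_j),\,(\overline x_i-x_i)(\overline y_j-y_j)\}\le w_{ij}-x_iy_j\le\min\{(x_i-\underline x_i)(\overline y_j-y_j),\,(\overline x_i-x_i)(y_j-\underline y_j)\}.$$
- $\widetilde{\mathcal E}(Q)$, for $n\ge2$, adds the cuts of [9]. These describe the exact hull for every choice of two $x$-variables and two $y$-variables [9, Theorem 2.5].

We have $[\mathcal F(Q)]\subseteq\widetilde{\mathcal E}(Q)\subseteq\widetilde{\mathcal F}(Q)\subseteq\widetilde{\mathcal G}(Q)$. If all edges of $Q$ have length at most $h$, then

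$$|w_{ij}-x_iy_j|\le2h^\nu,\qquad\text{with }\nu=1\text{ on }\widetilde{\mathcal G}(Q)\text{ and }\nu=2\text{ on }\widetilde{\mathcal F}(Q).\tag{2}$$

If just the $x$-edges have length at most $h$, then $|w_{ij}-x_iy_j|\le h$ on $\widetilde{\mathcal F}(Q)$, and (1) gives

$$\operatorname{val}(\widetilde{\mathcal F}(Q))\ge f^*-nmh.\tag{3}$$

**Definition 2.1** *An $\epsilon$-certificate is a finite cover of $\mathcal H$ by sets $S\subseteq\mathcal H$ with $\operatorname{val}([\mathcal F(S)])\ge f^*-\epsilon$.*

Suppose that an algorithm bounds each subproblem $S$ by $\operatorname{val}(\mathcal A)$ for some convex $\mathcal A\supseteq\mathcal F(S)$. When it stops with tolerance $\epsilon$, its leaves form an $\epsilon$-certificate, whatever cuts, node selection and heuristics it has used. The same holds for the Lagrangian bounds $\inf_S\langle Z,B\rangle$, where $Z\succeq0$ is a constant matrix of trace one, because these are at most $\operatorname{val}([\mathcal F(S)])$.

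The effect of the cuts of [9] can be bounded on each individual instance.

**Proposition 2.2** *Let $n\ge2$, and obtain $Q'$ from $Q$ by replacing every $x$-edge by one of its halves. Then $\widetilde{\mathcal F}(Q')\subseteq\widetilde{\mathcal E}(Q)$. Hence a bound proved with $\widetilde{\mathcal E}$ on $T$ boxes can be proved with $\widetilde{\mathcal F}$ on $2^nT$ boxes.*

*Proof:* The relaxations commute with affine changes of single variables, including reflections. So let $Q=[0,1]^d$ and $Q'=[0,\frac12]^n\times[0,1]^m$. The cuts then read

$$0\le w_{ij}+(x_{i'}-w_{i'j})+(y_{j'}-w_{ij'}-w_{i'j'})\le1\qquad(i\ne i',\ j\ne j').$$

On $\widetilde{\mathcal F}(Q')$ we have $0\le w_{ij}\le x_i$ and $x_i+(y_j-1)/2\le w_{ij}\le y_j/2$. The three summands therefore lie in $[0,x_i]$, $[0,x_{i'}]$ and $[0,1-x_i-x_{i'}]$. ∎

### 2.2 Description of the Algorithms

Fix $\alpha\in(0,1]$. A *scheme of order $\nu$* is a branch-and-bound algorithm that starts from $\mathcal H$ and has the following properties. Its *base relaxation* is $\widetilde{\mathcal G}$ if $\nu=1$ and $\widetilde{\mathcal F}$ if $\nu=2$.

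**(i) Lower bounds.** A box $Q$ receives the bound $l(Q)=\operatorname{val}(\mathcal A)$, where $\mathcal A$ is a compact convex set between $\mathcal F(Q)$ and the base relaxation.

**(ii) Upper bounds.** $UB$ is the least value of $f$ found so far. Before $Q$ becomes active, the algorithm ensures that $UB\le f(z_Q)$, where $(z_Q,W_Q)$ solves the relaxed problem over $\mathcal A$ or over the base relaxation.

**(iii) Selection.** Boxes with $l(Q)\ge UB-\epsilon$ are deleted. An active box with the least lower bound is split next.

**(iv) Branching.** An edge of length at least $\alpha$ times the longest is bisected.

The Branch-and-Bound and Branch-and-Cut Algorithms of [9, Section 3] are schemes of order 2, apart from their relative deletion test, which Remark 2.4 covers. By induction, the shortest edge of every generated box is at least $\alpha/2$ times its longest edge. We call such boxes *balanced*.

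Put $\lambda_Q=\lambda_{\max}[B_L(z_Q,W_Q)]$ and $G_Q=f(z_Q)-\lambda_Q$.

**Lemma 2.3** *Every box that is split satisfies $G_Q>\epsilon$ and $G_Q\ge f(z_Q)-f^*$.*

*Proof:* When $Q$ is selected, $\lambda_Q\le l(Q)<UB-\epsilon\le f(z_Q)-\epsilon$. It remains to show that $l(Q)\le f^*$. Otherwise, a current leaf $Q'$ containing a global minimizer has $l(Q')\le f^*<l(Q)<UB-\epsilon$. Since $UB$ never increases, $Q'$ is still active. This contradicts (iii). ∎

**Remark 2.4** In [9], a box is deleted when $l(Q)\ge UB-\epsilon|UB|$. The right side increases with $UB$, so the same proof gives $G_Q>\epsilon|f(z_Q)|$ and $G_Q\ge f(z_Q)-f^*$. Hence $|f^*|\le|f(z_Q)|+G_Q<2G_Q/\epsilon$. For $f^*\neq0$, Theorem 3.1 below thus applies with $\min\{1,\epsilon|f^*|\}/2$ in place of $\epsilon$. Conversely, the final leaves form an $\epsilon|f^*|$-certificate. Our lower bounds therefore hold for the relative test once a multiple of the identity is added to make $f^*=1$.

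## 3 Branching on Boxes

### 3.1 Upper Bound

**Theorem 3.1** *On every instance satisfying (1), a scheme of order $\nu\in\{1,2\}$ generates $O(\epsilon^{-(d/\nu-1/2)})$ subproblems. The constant does not depend on $k$.*

The relaxation can have a large error at a point only if a leading eigenvector sees a large bilinear coefficient. A nonzero bilinear form takes both signs, so $f$ then grows along a whole cone of directions. It follows that split boxes with the same cone lie near a hypersurface. This last step adapts the classical cone criterion for Lipschitz graphs [13, Chapter 15].

**Lemma 3.2** *There is a finite family of cubes in $[-2,2]^d$, each of side $1/(4d)$, that depends only on $n,m$ and has the following property. Let $z\in\mathcal H$, let $v$ be a unit eigenvector of $B(z)$ for the eigenvalue $f(z)$, and let $\gamma=\max_{i,j\ge1}|v^TB_{ij}v|$. Then for some cube $\mathcal U$ of the family,*

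$$f(z+ru)\ge f(z)+\tfrac12\gamma r^2\qquad\text{whenever }u\in\mathcal U,\ r\ge0,\ z+ru\in\mathcal H.$$

*Proof:* We have

$$f(z+ru)\ge v^TB(z+ru)v=f(z)+r\,a^Tu+r^2q(u),$$

where $a\in\mathbb R^d$ and $q(u)=\sum_{i,j\ge1}(v^TB_{ij}v)u_iu_{n+j}$. Some vector $u^0=\pm e_i\pm e_{n+j}$ has $q(u^0)=\gamma$. Since $q$ is even, we may also require $a^Tu^0\ge0$.

Let $\mathcal U=u^0+\prod_\iota J_\iota$, where $J_\iota=[0,\frac1{4d}]$ if $a_\iota\ge0$ and $J_\iota=[-\frac1{4d},0]$ otherwise. There are at most $4nm2^d$ such cubes. On $\mathcal U$ we have $a^Tu\ge0$ and

$$q(u)\ge\gamma\Big(1-\frac{n+m}{4d}-\frac{nm}{16d^2}\Big)\ge\frac\gamma2.\qquad∎$$

*Proof of Theorem 3.1:* The boxes at depth $p$ have disjoint interiors and volume $2^{-p}$. They are balanced, so their edges have length at most

$$h_p=\min\{1,(2/\alpha)2^{-p/d}\}.$$

Let $Q$ be a split box at depth $p$. Apply Lemma 3.2 at $z_Q$ to obtain $v$, $\gamma_Q\le1$ and $\mathcal U_Q$. Since $\lambda_Q\ge v^TB_L(z_Q,W_Q)v$, Lemma 2.3 and (2) give

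$$\epsilon<G_Q\le2nm\,\gamma_Qh_p^\nu.\tag{4}$$

Classify the split boxes by the depth $p$, the cube $\mathcal U_Q$, and the integer $\tau\ge0$ with $2^\tau\epsilon<G_Q\le2^{\tau+1}\epsilon$. Fix a class. Let $U$ be the union of its boxes, let $\bar u$ be the center of its cube $\mathcal U$, and put $r_p=16d\,h_p^{\nu/2}$. We claim that

$$U\cap(U+r\bar u)=\emptyset\qquad\text{for all }r\ge r_p.\tag{5}$$

Suppose that $z\in Q$ and $z+r\bar u\in Q'$ for boxes $Q,Q'$ of the class. Each coordinate of $(z_{Q'}-z_Q)/r-\bar u$ has absolute value at most $2h_p/r\le1/(8d)$. Thus $(z_{Q'}-z_Q)/r\in\mathcal U$. By Lemma 2.3, Lemma 3.2 and (4),

$$G_{Q'}\ge f(z_{Q'})-f^*\ge\tfrac12\gamma_Qr_p^2\ge\frac{64d^2}{nm}\,G_Q>2G_Q.$$

This is impossible within one class, which proves (5).

The translates $U+jr_p\bar u$, for integers $0\le j\le1/r_p$, are therefore disjoint. There are more than $1/r_p$ of them, and all lie in $[-2,3]^d$. Hence $\operatorname{vol}U\le5^dr_p$, and the class has at most

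$$5^dr_p2^p=O\big(2^{p(1-\nu/(2d))}\big)$$

boxes. By (4), a class can be nonempty only if $2^p=O((2^\tau\epsilon)^{-d/\nu})$. Summing over these $p$ and over the cubes gives $O((2^\tau\epsilon)^{-(d/\nu-1/2)})$ split boxes for each $\tau$. The sum over $\tau\ge0$ is a convergent geometric series, and each split generates two subproblems. ∎

### 3.2 An Extremal Instance of Order Two

Let

$$s=\frac1n\sum_{i}x_i,\qquad t=\frac1m\sum_jy_j,\qquad B(x,y)=\begin{pmatrix}-1&(s+t)/2\\(s+t)/2&-st\end{pmatrix}.\tag{6}$$

This instance satisfies (1). Its determinant is $-(s-t)^2/4$ and its trace is negative. So $f^*=0$, and the set of minimizers is $\Sigma=\{z\in\mathcal H:s=t\}$.

**Theorem 3.3** *For the instance (6):*

1. *Every $\epsilon$-certificate of balanced boxes has $\Omega(\epsilon^{-(d-1)/2})$ members.*
2. *Every $\epsilon$-certificate of boxes has $\Omega(\epsilon^{-n})$ members if $n<m$, and $\Omega(\epsilon^{-(n-1/2)})$ members if $n=m$.*
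3. *Every cover of $\mathcal H$ by boxes $Q\subseteq\mathcal H$ with $\operatorname{val}(\widetilde{\mathcal G}(Q))\ge-\epsilon$ has $\Omega(\epsilon^{-(d-1/2)})$ members.*

*Proof:* In $B_L$, the product $st$ is replaced by $\omega=\frac1{nm}\sum w_{ij}$, which lies in $[0,1]$ for all our relaxations. If $\det B_L>0$, then $-B_L$ is positive definite with trace at most 2, so $\lambda_{\max}[B_L]\le-\frac12\det B_L$. Consequently,

$$\lambda_{\max}[B_L]\ge-\epsilon\quad\Longrightarrow\quad\omega-(s+t)^2/4\le2\epsilon.\tag{7}$$

Let $Q$ be a box of an $\epsilon$-certificate that meets $\Sigma$. The pair $(s,t)$ maps $Q$ onto a rectangle $I\times J$. For $a\in I\cap J$, let $\rho_I(a)$ and $\rho_J(a)$ be the distances from $a$ to the nearer endpoint of $I$ and of $J$. The box contains points with

$$(s,t)=(a+\rho_I,\,a+\rho_J)\qquad\text{and}\qquad(s,t)=(a-\rho_I,\,a-\rho_J).$$

The midpoint of their images in $\mathcal F(Q)$ has $s=t=a$ and $\omega=a^2+\rho_I\rho_J$. By (7),

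$$\rho_I(a)\rho_J(a)\le2\epsilon\qquad(a\in I\cap J).\tag{8}$$

Let $L$ be the length of $I\cap J$ and $a_0$ its midpoint. Both distances at $a_0$ are at least $L/2$, and $\rho_J$ is concave. Therefore

$$L\le\sqrt{8\epsilon},\qquad\int_{I\cap J}\rho_J\,da\le L\rho_J(a_0)\le2\rho_I(a_0)\rho_J(a_0)\le4\epsilon.\tag{9}$$

Equip $\Sigma$ with Lebesgue measure in the coordinates $(a,x_1,\dots,x_{n-1},y_1,\dots,y_{m-1})$, where $a=s=t$. Its total measure is a positive constant. If $(x,y)\in Q$ and $s=a$, then $\sum(x_i-\underline x_i)$ or $\sum(\overline x_i-x_i)$ equals $n\rho_I(a)$, according to which endpoint of $I$ is nearer. So, given $a$, each $x_i$ is confined to an interval of length $n\rho_I(a)$. The same argument applies to $y$. The measure of $Q\cap\Sigma$ is thus $O(\Phi)$, where

$$\Phi=\int_{I\cap J}\rho_I^{\,n-1}\rho_J^{\,m-1}\,da.$$

Since the boxes cover $\Sigma$, parts 1 and 2 follow from upper bounds on $\Phi$.

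*Part 1.* If $Q$ is balanced, the lengths of $I$ and $J$ differ by a factor of at most $2/\alpha$. If one interval contains the other, it follows that $\rho_I,\rho_J\le L/\alpha$. Otherwise $I\cap J$ contains an endpoint of each, and $\rho_I,\rho_J\le L$. In both cases $\Phi\le\alpha^{2-d}L^{d-1}=O(\epsilon^{(d-1)/2})$.

*Part 2.* If $n=m$, then (8) and (9) give $\Phi\le(2\epsilon)^{n-1}\sqrt{8\epsilon}$. If $n<m$, the integrand is at most $(\rho_I\rho_J)^{n-1}\rho_J$, so $\Phi\le(2\epsilon)^{n-1}4\epsilon$.

*Part 3.* The slab $T=\{z\in\mathcal H:s,t\ge\frac14,\ |s-t|\le2\sqrt\epsilon\}$ has volume $\Omega(\sqrt\epsilon)$. Let $Q$ be a box of the cover, and let $\overline s,\overline t$ be the values of $s,t$ at its upper corner. For $z\in Q\cap T$, the point $(z,\overline x\,\overline y^T)$ lies in $\widetilde{\mathcal G}(Q)$. By (7),

$$2\epsilon\ge\overline s\,\overline t-st-\tfrac14(s-t)^2\ge\tfrac14\big[(\overline s-s)+(\overline t-t)\big]-\epsilon.$$

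So $z$ is within $12m\epsilon$ of the upper corner in every coordinate, and $\operatorname{vol}(Q\cap T)\le(12m\epsilon)^d$. ∎

**Corollary 3.4** *The first three rows of Table 1 hold, with upper and lower bounds that agree up to constant factors.*

*Proof:* Theorem 3.3 gives the lower bounds. Theorem 3.1 gives all the upper bounds except $O(\epsilon^{-n})$. That one follows from (3) by bisecting the $x$-edges down to length $\epsilon/(nm)$. ∎

## 4 Branching on Arbitrary Sets

The instance (6) depends only on $s$ and $t$, and it becomes much easier if we branch on these two linear forms. This suggests that oblique or curved subproblems might always lower the exponent substantially. The next two theorems show that, for $n<m$, they do lower the worst-case exponent, but by an amount that tends to zero as $m$ grows with $n$ fixed.

**Theorem 4.1** *There is an absolute constant $c_0$ with the following property. Let $0<\eta<1$ and $m\ge c_0n/\eta^3$. For every sufficiently small $\epsilon$, there is an instance satisfying (1), with $k\le1/\epsilon$, whose $\epsilon$-certificates all have at least $\epsilon^{-(1-\eta)n}$ members.*

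**Theorem 4.2** *Every instance satisfying (1) has an $\epsilon$-certificate with $O(\epsilon^{-n+1/(m+3)})$ members. Each member is a box or the intersection of a box with one half-space.*

### 4.1 Lower Bound

We construct many points of which no two can lie in the same member of a certificate. Midpoint arguments of this kind are familiar from mixed-integer representability [12]. The difficulty here is that the number of variables must not grow with $1/\epsilon$. The following lemma, proved in the Appendix, overcomes it.

**Lemma 4.3** *Let $0<\eta<1$, let $N\ge2$ be an integer, and put $\delta=N^{-\eta}/16$. For some $r\le c_0/\eta^3$ there are points $y^1,\dots,y^N\in[0,1]^r$ and affine functions $\psi_1,\dots,\psi_N$ on $\mathbb R^r$, with linear coefficients in $[-1,1]$, such that*

$$\psi_a(y^b)\le-\delta\ \ (a<b),\qquad\psi_b(y^b)=0,\qquad\psi_a(y^b)\ge\delta\ \ (a>b).$$

*Proof of Theorem 4.1:* Apply Lemma 4.3 with $N=\lceil\epsilon^{-(1-\eta)}\rceil$, and put

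$$K=2N+2,\qquad\Lambda=2+\ln K,\qquad\sigma=\frac1{48n^2\Lambda},\qquad\mu=\frac{\sigma\delta}{6N}.$$

**(i) Scalar functions.** Let $\phi_0=-\delta$, $\phi_{N+1}=\delta$, and $\phi_a=\psi_a+\sigma\delta$ for $1\le a\le N$. For $1\le a\le N+1$, put $\xi_a=(a-1)/N$ and define on $[0,1]\times[0,1]^r$

$$g_{2a-1}(\xi,y)=(\xi-\xi_a)\phi_{a-1}(y),\qquad g_{2a}(\xi,y)=(\xi-\xi_a)\phi_a(y).$$

For every $y$, some $a$ satisfies $\phi_{a-1}(y)\le0\le\phi_a(y)$. Hence

$$\max_{1\le c\le K}g_c(\xi,y)\ge0\qquad\text{for all }(\xi,y).\tag{10}$$

For $1\le b\le N$, let $\pi_b=(\xi_b+\sigma/N,\,y^b)$. Then

$$g_{2b}(\pi_b)=6\sigma\mu,\qquad g_c(\pi_b)\le-\mu|c-2b|\quad(c\ne2b).\tag{11}$$

The equality is immediate. For the inequality, note that $\phi_a(y^b)\le-\delta/2$ for $a<b$ and $\phi_a(y^b)\ge\sigma\delta$ for $a\ge b$. This gives $g_{2b-1}(\pi_b)\le-3\mu$. If $c\in\{2a-1,2a\}$ with $a\ne b$, the two factors of $g_c(\pi_b)$ have opposite signs, and their absolute values are at least $|a-b|/(2N)$ and $\sigma\delta$. Since $|c-2b|\le3|a-b|$, (11) follows.

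**(ii) The instance.** Take $n$ disjoint groups $y_{(1)},\dots,y_{(n)}$ of $r$ coordinates of $y$. This is possible because $nr\le m$. Let $V$ be the space of $n\times K$ arrays $v$ whose $n$ row sums are equal, with $\|v\|^2=\sum v_{ic}^2$. Let $B(x,y)$ be the matrix, in an orthonormal basis of $V$, of the quadratic form

$$v\longmapsto\sum_{i=1}^n\sum_{c=1}^Kg_c(x_i,y_{(i)})\,v_{ic}^2.\tag{12}$$

The coefficient of each $x_iy_j$ is the restriction of a diagonal form with entries in $[-1,1]$, so (1) holds. Also $k\le nK\le1/\epsilon$ for small $\epsilon$.

Given $(x,y)$, use (10) to choose in each row a position with a nonnegative coefficient. The array with ones at these positions and zeros elsewhere lies in $V$, and (12) is nonnegative on it. Therefore $f^*\ge0$.

**(iii) Midpoints.** For $\mathbf b\in\{1,\dots,N\}^n$, define $z_{\mathbf b}\in\mathcal H$ by $(x_i,y_{(i)})=\pi_{b_i}$, with the unused coordinates zero. Let $\mathbf b\ne\mathbf b'$, and write the average of the forms (12) at $z_{\mathbf b}$ and $z_{\mathbf b'}$ as $-\sum D_{ic}v_{ic}^2$.

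Call the position $(i,2b_i)$ *exceptional* if $b_i=b_i'$, and call all other positions *regular*. By (11):

- At an exceptional position, $D_{ic}=-6\sigma\mu$.
- If $c\notin\{2b_i,2b_i'\}$, then $D_{ic}\ge\mu|c-2b_i|/2$.
- If $b_i\ne b_i'$ and $c\in\{2b_i,2b_i'\}$, then $D_{ic}\ge(2\mu-6\sigma\mu)/2\ge\mu/2$.

In each row, the sum of $1/D_{ic}$ over the regular positions is therefore at most $\frac4\mu(1+\ln K)+\frac4\mu=4\Lambda/\mu$.

Let $v\in V$. Put $E=\sum D_{ic}v_{ic}^2$ and $R=\sum|v_{ic}|$, where both sums run over the regular positions. The Cauchy–Schwarz inequality gives $R^2\le4n\Lambda E/\mu$.

Some row has no exceptional position, and every other row has at most one. Since the row sums are equal, each exceptional entry of $v$ has absolute value at most $R$. Hence $\|v\|^2\le nR^2$, and

$$E\ge\frac{\mu}{4n^2\Lambda}\|v\|^2=12\sigma\mu\|v\|^2.$$

The averaged form is at most $-E+6\sigma\mu\|v\|^2$. Thus

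$$\lambda_{\max}\big[\tfrac12B(z_{\mathbf b})+\tfrac12B(z_{\mathbf b'})\big]\le-6\sigma\mu=-\frac{\sigma^2}{16N^{1+\eta}}.$$

The absolute value of the right side is $\Omega(\epsilon^{1-\eta^2}/\ln^2(1/\epsilon))$ as $\epsilon\to0$, so it exceeds $\epsilon$ when $\epsilon$ is small. Any set $S$ containing both points then has $\operatorname{val}([\mathcal F(S)])<-\epsilon\le f^*-\epsilon$. A certificate therefore needs at least $N^n$ members. ∎

### 4.2 Upper Bound

*Proof of Theorem 4.2:* We may assume that $f^*=0$, and it suffices to construct a $4nm\epsilon$-certificate of the stated size. Put

$$\delta=\epsilon^{1/(m+3)},\qquad h=\epsilon/\delta.$$

**(i) Reduction to one $x$-variable.** Divide the range of $(x_2,\dots,x_n)$ into $O(\epsilon^{-(n-1)})$ cubes of side at most $\epsilon$, and work within one of them. For $i\ge2$, replace $x_iy_j$ by $\underline x_iy_j$ in $B$, and add $nm\epsilon$ times the identity matrix. The result $\widehat B$ satisfies

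$$B\preceq\widehat B\preceq B+2nm\epsilon\,\mathrm{Id},$$

so $\widehat f=\lambda_{\max}[\widehat B]\ge0$. Write $\xi=x_1$ and $\zeta=(x_2,\dots,x_n,y)$. The matrix $\widehat B$ is affine in $\zeta$ for fixed $\xi$, and its coefficient of $\xi$ is $B_{10}+\sum_jy_jB_{1j}$.

**(ii) Marks.** Let $\Gamma=\{(\xi,\zeta):\widehat f\le mh\}$. Divide $[0,1]^m$ into $O(\delta^{-m})$ closed cubes of side at most $\delta$. For each such cube $C$, mark the least and the greatest value of $\xi$ among the points of $\Gamma$ with $y\in C$, if there are any.

Divide the range of $\xi$ into $\lceil1/h\rceil$ equal intervals. Call an interval *bad* if it is within distance $h/\delta$ of a mark, and *good* otherwise. There are $O(\delta^{-m-1})$ bad intervals. Divide each into $O(1/\delta)$ pieces of length at most $\epsilon$. By (3), the resulting boxes have value at least $-nm\epsilon$.

**(iii) Good intervals.** Let $I$ be good and $\xi_0\in I$. By the minimax theorem, some $Z\succeq0$ of trace one satisfies $\langle Z,\widehat B(\xi_0,\zeta)\rangle\ge0$ for all admissible $\zeta$. Consequently,

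$$\widehat f(\xi,\zeta)\ge\langle Z,\widehat B(\xi,\zeta)\rangle\ge(\xi-\xi_0)\psi(y),\qquad\psi(y)=\Big\langle Z,\,B_{10}+\sum_jy_jB_{1j}\Big\rangle.\tag{13}$$

The linear coefficients of $\psi$ lie in $[-1,1]$. Split the box over $I$ into the parts $\psi\ge0$ and $\psi\le0$.

Let $\mathbb E$ denote a finite convex combination of points of one part, with barycenter $(\xi',\zeta')$ and $y'=\mathbb Ey$. We show that $\lambda_{\max}[\mathbb E\widehat B]\ge-2m\epsilon$, and we may assume that this eigenvalue is negative. The matrix

$$\mathbb E\widehat B-\widehat B(\xi',\zeta')=\sum_j\mathbb E[(\xi-\xi')y_j]\,B_{1j}$$

has norm at most $mh$, so $(\xi',\zeta')\in\Gamma$.

Choose a cube $C$ containing $y'$. Its marks $\xi^-\le\xi'\le\xi^+$ are attained by points of $\Gamma$ with $y$-parts $y^-,y^+\in C$. Since $I$ is good, $\xi^+-\xi_0$ and $\xi_0-\xi^-$ are at least $h/\delta$. By (13), $\psi(y^+)\le m\delta$ and $\psi(y^-)\ge-m\delta$. Hence $|\psi(y')|\le2m\delta$. As $\psi$ has constant sign on the part,

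$$\lambda_{\max}[\mathbb E\widehat B]\ge\mathbb E[(\xi-\xi_0)\psi(y)]\ge-h\,\mathbb E|\psi(y)|=-h|\psi(y')|\ge-2m\epsilon.$$

It follows that $\lambda_{\max}[\mathbb EB]\ge-4nm\epsilon$, as required.

The total number of sets is $O\big(\epsilon^{-(n-1)}(\delta/\epsilon+\delta^{-m-2})\big)=O(\epsilon^{-n+1/(m+3)})$. ∎

## 5 Concluding Remarks

Under an $\alpha$-rule, passing from intervals to envelopes lowers the worst-case exponent from $n+m-1/2$ to $(n+m-1)/2$. No further cuts for $W=xy^T$ lower it again. For $m\le n+1$, no other way of branching on boxes lowers it either. For $m\ge n+2$, keeping the boxes balanced costs a factor of order $\epsilon^{-(m-n-1)/2}$ in the worst case.

These results concern fixed $n$ and $m$, and we have not optimized the constants. The lower bounds do not cover relaxations that multiply the matrix inequality by variables before linearizing, as moment relaxations do. Theorem 4.2 proves that small certificates exist and does not provide an algorithm for finding them.

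The exact exponent for arbitrary sets remains open. For fixed $n$ and large $m$, Theorems 4.1 and 4.2 place its distance from $n$ between $1/(m+3)$ and a constant times $m^{-1/3}$.

## A Appendix

We prove Lemma 4.3. The first step is the known bound on the approximate rank of the greater-than matrix (see [2]), whose short proof we include.

We use the Johnson–Lindenstrauss lemma [11] in the following form. Given $P\ge2$ vectors of a Euclidean space and $0<\tau<1$, there is a linear map $T$ such that $\big|\|Tu\|^2-\|u\|^2\big|\le\tau\|u\|^2$ for each given vector $u$, and whose target has dimension at most an absolute constant times $\tau^{-2}\ln P$.

**Lemma A.1** *Let $\ell\ge1$ be an integer and $q=2^\ell$. There is a skew-symmetric $q\times q$ matrix $A$ of rank at most $c_1\ell^3$, where $c_1$ is an absolute constant, with $\frac34\le A(p,p')\le\frac54$ for $p<p'$.*

*Proof:* Identify the indices with binary strings of length $\ell$ in lexicographic order. Take orthonormal vectors indexed by the binary strings of length less than $\ell$. Let $u_p$ be the sum of the vectors of those prefixes of $p$ that are followed in $p$ by 0. Define $v_p$ likewise with 1. Then $\|u_p\|^2,\|v_p\|^2\le\ell$, and $u_p^Tv_{p'}$ equals 1 if $p<p'$ and 0 otherwise.

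Choose $T$ for the vectors $u_p\pm v_{p'}$ with $\tau=1/(8\ell)$. By polarization, $T$ changes each $u_p^Tv_{p'}$ by at most $1/8$. Put

$$A(p,p')=(Tu_p)^T(Tv_{p'})-(Tu_{p'})^T(Tv_p).\qquad∎$$

The second step makes the matrix arbitrarily large while raising its rank by at most two. The formula describes a self-similar set in a Heisenberg group. It was suggested by the vertical curves of Hausdorff dimension greater than two found by Antonelli and Young [3], but it uses none of their results.

**Lemma A.2** *For every integer $L\ge1$ there is a skew-symmetric matrix $M$ of order $q^L$ and rank at most $\operatorname{rank}A+2$ with*

$$\tfrac14\,2^{-8(L-1)}\le M(a,b)\le2\qquad(a<b).$$

*Proof:* Index rows and columns by the words $a=(a_0,\dots,a_{L-1})\in\{1,\dots,q\}^L$ in lexicographic order. With $\theta=1/16$, put

$$w(a)=\sum_i\theta^ie_{a_i}\in\mathbb R^q,\qquad\chi(a)=\sum_{i<j}\theta^{i+j}A(a_i,a_j),$$

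$$M(a,b)=w(a)^TAw(b)+\chi(a)-\chi(b).$$

This matrix is skew-symmetric and satisfies the rank bound. Expanding it gives

$$M(a,b)=\sum_i\theta^{2i}A(a_i,b_i)+\sum_{i<j}\theta^{i+j}\big[A(a_i,b_j)-A(b_i,b_j)+A(a_i,a_j)-A(b_i,a_j)\big].$$

If $a_i=b_i$, every term with that value of $i$ vanishes. Let $a<b$, and let $i_0$ be the first position where they differ. Then $\theta^{-2i_0}M(a,b)$ differs from $A(a_{i_0},b_{i_0})\in[\frac34,\frac54]$ by at most

$$\frac54\cdot\frac{\theta^2}{1-\theta^2}+\frac{5\theta}{(1-\theta)(1-\theta^2)}<\frac12.$$

Since $2^{-8(L-1)}\le\theta^{2i_0}\le1$, the bounds follow. ∎

*Proof of Lemma 4.3:* Take $\ell=\lceil8/\eta\rceil$ and the least $L$ with $q^L\ge N$. Keep the first $N$ rows and columns of $M$. Since $q^{L-1}<N$, for $a<b$ we have

$$M(a,b)\ge\tfrac14(q^{L-1})^{-8/\ell}\ge\tfrac14N^{-\eta}=4\delta.$$

The rank $r$ of this submatrix is at most $c_1\ell^3+2\le c_0/\eta^3$, for an absolute constant $c_0$.

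Choose $r$ columns, with indices $\iota_1,\dots,\iota_r$, that span a parallelepiped of the largest $r$-dimensional volume. By Cramer's rule, there are coefficients $\kappa_{aj}\in[-1,1]$ with $M(b,a)=\sum_j\kappa_{aj}M(b,\iota_j)$ for all $a,b$. Define

$$y^b_j=\tfrac12+\tfrac14M(b,\iota_j),\qquad\psi_a(y)=\sum_{j=1}^r\kappa_{aj}\big(y_j-\tfrac12\big).$$

Then $y^b\in[0,1]^r$ and $\psi_a(y^b)=M(b,a)/4$. The three required relations follow from the skew-symmetry of $M$ and the bound above. ∎
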